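# A Short Proof of a Private-Prior PAC-Bayes Bound By Way Of a Telescoping Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy makes it possible to train a PAC-Bayes prior on the same data that the bound is applied to. Cherian et al. (2020) proved such a bound for $(\epsilon,\delta)$-private priors and built a hyperparameter optimization objective on it. Their proof depends on the max-information theorem of Rogers et al. (2016). Here we give a self-contained proof that uses neither max-information nor a concentration inequality. We apply the definition of privacy once to each data point, and the resulting errors telescope. This proves the theorem and its more general versions with explicit constants and fewer hypotheses. The same lemma also yields a non-vacuous bound, and an example shows that its dependence on $\delta$ has the right form.

## 1 Introduction

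A PAC-Bayes bound controls the generalization error of a randomized predictor through its Kullback-Leibler (KL) divergence from a prior. The main work in proving one is to estimate an exponential moment

$$
\xi(f):=\mathbb E_{S}\,\mathbb E_{\theta\sim P_S}\big[e^{f(\theta,S)}\big], \tag{1}
$$

where $S$ is the data set, $P_S$ is the prior, and $f$ compares the expected and empirical risks of the parameter $\theta$. If the prior ignores $S$, the two expectations can be exchanged. If it is trained on $S$, another argument is needed.

Cherian et al. (2020) treat priors that are $(\epsilon,\delta)$-differentially private (DP). Their main result is their Theorem 2.1, which they deduce from the more general Theorem A.3 and extend to all bounded losses in Theorem A.4. They estimate Eq. 1 in three steps:

1. They cite a theorem of Rogers et al. (2016) to bound the approximate max-information between $\theta$ and $S$.
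2. They convert this bound on probabilities into a bound on expectations.
3. They cite an estimate of McAllester (2003) for data-independent priors.

Most of the difficulty lies inside the first citation.

Here we replace all three steps with one elementary recursion. Section 2 explains the idea and states the results. Section 3 examines how tight they are. The whole proof of the theorem of Cherian et al. consists of the two one-line facts in Section 2.1 and the half page of Appendix A.1.

## 2 Bound

### 2.1 Preliminaries

Let $\mathcal Z$ and $\Theta$ be measurable spaces, and let $\ell:\Theta\times\mathcal Z\to[0,1]$ be a measurable loss. The theorem concerns a fixed value of the hyperparameters, so we omit them from the notation. For a data set $S=(Z_1,\dots,Z_s)\sim\mathcal D^s$ and a distribution $Q$ on $\Theta$, write

$$
R(\theta):=\mathbb E_{Z\sim\mathcal D}[\ell(\theta,Z)],\qquad
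\hat R(\theta):=\frac1s\sum_{i=1}^s\ell(\theta,Z_i),\qquad
G(Q):=\mathbb E_Q[R-\hat R].
$$

The generalization error $G(Q)$ is at most $1$.

A prior is a Markov kernel $S\mapsto P_S$ from $\mathcal Z^s$ to $\Theta$. An expectation without a subscript is taken over $S\sim\mathcal D^s$ and $\theta\sim P_S$. Throughout, $\Delta\in(0,1)$.

**Definition 2.1** (Dwork & Roth, 2014). The prior is $(\epsilon,\delta)$-DP if $P_S(I)\le e^\epsilon P_{S'}(I)+\delta$ whenever $I\subseteq\Theta$ is measurable and $S,S'$ differ in at most one entry.

We use two standard facts. First, for such $S,S'$ and measurable $h:\Theta\to[0,M]$,

$$
\mathbb E_{P_S}[h]\le e^\epsilon\,\mathbb E_{P_{S'}}[h]+\delta M. \tag{2}
$$

To see this, take $I=\{h>u\}$ and integrate over $u\in[0,M]$.

Second, for bounded measurable $f$, with probability at least $1-\Delta$ over $S$,

$$
\mathbb E_Q[f]\le D_{KL}(Q\|P_S)+\log\frac{\xi(f)}{\Delta}\qquad\text{for all }Q. \tag{3}
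$$

Indeed, $D_{KL}(Q\|P_S)-\mathbb E_Q[f]+\log\mathbb E_{P_S}[e^f]$ is the KL divergence of $Q$ from the distribution proportional to $e^fP_S$, so it is nonnegative (Donsker & Varadhan, 1975). Markov's inequality gives $\mathbb E_{P_S}[e^f]\le\xi(f)/\Delta$ with probability at least $1-\Delta$.

### 2.2 Motivation

A max-information bound controls every event involving $\theta$ and $S$, whereas Eq. 3 asks for a single expectation. We are free to choose $f$ so that $e^f$ is a product with one factor per data point.

Consider the $k$-th factor. By convexity, we can bound it by an affine function of $\ell(\theta,Z_k)$. Privacy then lets us exchange $Z_k$ for a fresh point, whose loss averages to $R(\theta)$. The earlier factors act only as a bounded weight in this exchange, so we never condition on $\theta$.

The exchange has two costs. We absorb the factor $e^\epsilon$ by slightly reducing the coefficient of $R(\theta)$. The additive costs, each proportional to $\delta$, form a telescoping sum.

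### 2.3 Related Work

Dziugaite & Roy (2018) derive PAC-Bayes bounds for $(\epsilon,0)$-DP priors from the max-information bounds of Dwork et al. (2015b). Rivasplata et al. (2020) organize such results around Eq. 1, and Cherian et al. follow an earlier version of that work. For $\delta>0$, the required max-information bound is due to Rogers et al. (2016). Its proof splits a log-likelihood ratio into conditional terms, removes exceptional events on which those terms are large, and applies martingale concentration. Bun et al. (2023) revisit this result, and Lampert et al. (2026) give explicit max-information bounds for private algorithms. We have seen only excerpts of the latter preprint. A bound of this kind can replace the first step of the proof of Cherian et al., but it leaves the other two in place.

Our method is closer to direct proofs that privacy implies generalization. Exchanging one data point for a fresh one is the standard argument of algorithmic stability (Bousquet & Elisseeff, 2002). Dwork et al. (2015a) describe its use with privacy as folklore, and go on to bound higher moments of the empirical mean. For $\delta=0$, Jung et al. (2020, Appendix D) condition on the output and reveal the data points in order, showing that each conditional mean is within a factor $e^{\pm\epsilon}$ of the true mean. Steinke et al. (2023) refine this into a comparison with a binomial distribution for binary inputs, with a further argument for $\delta>0$.

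We borrow the point-by-point structure from these proofs, and the normalization of our product from Catoni (2007). Our contribution is to carry $\delta$ through the product without conditioning. We have not found the resulting inequality, Lemma 2.1, in earlier work.

### 2.4 Generalization Theory

We begin with the moment bound from which both theorems follow. All proofs for this section appear in Appendix A.

**Lemma 2.1.** *Let the prior be $(\epsilon,\delta)$-DP for some $\epsilon,\delta\ge0$. If $t>0$ and $0\le a\le e^{-\epsilon}(1-e^{-t})$, then*

$$
\mathbb E\left[\frac{e^{-ts\hat R(\theta)}}{(1-aR(\theta))^s}\right]\le 1-\delta+\frac{\delta}{(1-a)^s}.
$$

When $\epsilon=\delta=0$ and $a=1-e^{-t}$, this is the inequality behind Catoni's bound. The choice $t=2$, $a=1/2$ gives the theorem of Cherian et al.

**Theorem 2.1** (Cherian et al., 2020, with explicit constants). *Let the prior be $(\epsilon,\delta)$-DP with $\epsilon\in(0,\frac12]$ and $\delta\in(0,\epsilon)$. Fix any $c_1,c_2\ge0$ and $c_3\ge\frac12$, and set*

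$$
\alpha:=c_1\epsilon^2+c_2\sqrt{\delta/\epsilon},\qquad
\beta:=e^{-s\epsilon^2}+c_3\,s\sqrt{\delta/\epsilon}.
$$

*With probability at least $1-\Delta$, every distribution $Q$ on $\Theta$ satisfies*

$$
G(Q)\le\left\{\frac1{2s-1}\left(D_{KL}(Q\|P_S)+\log\frac{4se^{s\alpha}+\beta e^{2s}}{\Delta}\right)\right\}^{1/2}. \tag{4}
$$

*If $\beta<se^{s(\alpha-2)}$, then on the same event every $Q$ satisfies*

$$
\begin{aligned}
G(Q)&\le\left\{\frac1{2s-1}\left(D_{KL}(Q\|P_S)+\log\frac{5s}{\Delta}\right)+\alpha\right\}^{1/2}\\
&\le\left\{\frac1sD_{KL}(Q\|P_S)+\frac1s\log\frac{5s}{\Delta}+\alpha\right\}^{1/2}.
\end{aligned} \tag{5}
$$

*For a loss with values in an interval of length $B>0$, the same bounds hold with each right-hand side multiplied by $B$.*

The second line of Eq. 5 is Theorem 2.1 of Cherian et al. Eq. 4 and the first line of Eq. 5 are their Theorem A.3, and the last sentence is their Theorem A.4. They leave the three constants unspecified, with $c_3$ hidden in an $O(\cdot)$. They also assume that $\beta<1$ and restrict how the prior may be composed from other algorithms. We need neither assumption.

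These bounds are numerically weak (Section 3.1). The weakness does not come from Lemma 2.1: varying $t$ gives a bound that can be small.

**Theorem 2.2.** *Let the prior be $(\epsilon,\delta)$-DP with $\epsilon\ge0$ and $\delta\in(0,1)$. Write $L:=\log(1/\delta)$ and $K:=D_{KL}(Q\|P_S)+\log(4s/\Delta)$. With probability at least $1-\Delta$, every $Q$ satisfies*

$$
G(Q)\le\epsilon+\max\left\{\sqrt{\frac K{2s}},\ \frac{2K}{L}\right\}. \tag{6}
$$

The right-hand side tends to zero whenever $\epsilon\to0$ and $K=o(\min\{s,L\})$.

## 3 Results and Discussion

### 3.1 Size of the Bounds

Cherian et al. remark that the bound they obtain in their application is vacuous. The following observation locates the cause.

**Observation 3.1.** *The condition $\beta<se^{s(\alpha-2)}$ forces $\alpha>1$. The right-hand side of Eq. 4 is always at least $\sqrt{7/8}$, although it can be less than $1$.*

Under its stated condition, Eq. 5 thus already follows from $G(Q)\le1$. That shortcut does not prove Eq. 4, which is why we prove the general form.

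Theorem 2.2 gives the second line of Eq. 5 under conditions that do not make it trivial. If $K\le L^2/(8s)$, the first term attains the maximum in Eq. 6, and so

$$
G(Q)\le\epsilon+\sqrt{\frac K{2s}}\le\left\{\frac1sD_{KL}(Q\|P_S)+\frac1s\log\frac{4s}{\Delta}+2\epsilon^2\right\}^{1/2}.
$$

If $\delta\le e^{-4s}$, this holds for every $Q$, because $K>L^2/(8s)$ then implies $\sqrt{K/(2s)}>1$.

### 3.2 Dependence on $\delta$

An $(\epsilon,\delta)$-DP prior may place mass $\delta$ on a parameter that memorizes the data. A posterior can select that parameter at a KL cost of only $\log(1/\delta)$.

**Observation 3.2.** *For every $s$ and $\delta\in(0,1)$, there are a learning problem and a $(0,\delta)$-DP prior for which Lemma 2.1 is an equality. Moreover, for every $S$ and $q\in[\delta,1]$, some $Q$ has $G(Q)=q$ and $D_{KL}(Q\|P_S)\le q\log(1/\delta)$.*

A term of order $D_{KL}(Q\|P_S)/\log(1/\delta)$, as in Eq. 6, is therefore unavoidable for general private priors. The example also shows that the condition preceding Eq. 5 cannot simply be deleted. With $q=1$, $\epsilon=s^{-1/4}$ and $\delta=s^{-3}$, both bounds in Eq. 5 tend to zero while $G(Q)=1$.

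## 4 Conclusion

The PAC-Bayes theorem of Cherian et al. follows from $s$ applications of the definition of privacy and one change of measure. The moment bound behind this proof is sharp, and it also gives non-vacuous guarantees when $\epsilon$ is small and the complexity term is small compared with both $s$ and $\log(1/\delta)$. The argument uses the fact that the empirical risk is an average. For statistics without this structure, max-information remains the more general tool.

## A Generalization Theory

We prove the lemma and the main theorem in Appendix A.1. That proof does not depend on Appendices A.2 and A.3, which establish the additional results.

### A.1 Data-Dependent Bounds

*Proof of Lemma 2.1.* Set $b:=1/(1-a)$ and

$$
W_k:=\prod_{i=1}^k\frac{e^{-t\ell(\theta,Z_i)}}{1-aR(\theta)},\qquad W_0:=1.
$$

Fix $k\in\{1,\dots,s\}$. The weight $V:=W_{k-1}/(1-aR(\theta))$ lies in $[0,b^k]$ and is a function of $\theta,Z_1,\dots,Z_{k-1}$ only.

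Let $S'$ be $S$ with $Z_k$ replaced by an independent draw $Z'\sim\mathcal D$. For fixed $S$ and $Z'$, Eq. 2 gives

$$
\mathbb E_{\theta\sim P_S}[V\ell(\theta,Z')]\le e^\epsilon\,\mathbb E_{\theta\sim P_{S'}}[V\ell(\theta,Z')]+\delta b^k.
$$

Now average over $S$ and $Z'$. On the left, $Z'$ is independent of $(S,\theta)$. On the right, $Z'$ is the $k$-th entry of $S'\sim\mathcal D^s$. Hence

$$
\mathbb E[VR(\theta)]\le e^\epsilon\,\mathbb E[V\ell(\theta,Z_k)]+\delta b^k.
$$

By convexity, $e^{-tx}\le1-(1-e^{-t})x\le1-ae^\epsilon x$ for $x\in[0,1]$. Since $W_k=Ve^{-t\ell(\theta,Z_k)}$,

$$
\begin{aligned}
\mathbb E[W_k]&\le\mathbb E[V]-ae^\epsilon\,\mathbb E[V\ell(\theta,Z_k)]\\
&\le\mathbb E[V(1-aR(\theta))]+\delta ab^k\\
&=\mathbb E[W_{k-1}]+\delta(b^k-b^{k-1}).
\end{aligned}
$$

Summing over $k$ gives $\mathbb E[W_s]\le1+\delta(b^s-1)$. ∎

*Proof of Theorem 2.1.* Lemma 2.1 applies with $t=2$ and $a=\frac12$, because $e^{-\epsilon}(1-e^{-2})>0.6\cdot0.86>\frac12$. The inequality $2-R\le e^{2(1-R)}$ rearranges to $e^{2R}\le(e^2/2)/(1-R/2)$. Therefore

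$$
\mathbb E\big[e^{2s(R-\hat R)}\big]\le(e^2/2)^s(1+\delta2^s)=(2^{-s}+\delta)\,e^{2s}\le\beta e^{2s}.
$$

The last step uses $\epsilon^2<\log2$ and $\delta=\sqrt{\epsilon\delta}\,\sqrt{\delta/\epsilon}\le\frac12\sqrt{\delta/\epsilon}$.

By Eq. 3, with probability at least $1-\Delta$, every $Q$ satisfies

$$
2s\,G(Q)\le D_{KL}(Q\|P_S)+\log\frac{\beta e^{2s}}{\Delta}.
$$

If $G(Q)\le0$, Eq. 4 is immediate. Otherwise $0<G(Q)\le1$, so $(2s-1)G(Q)^2\le2s\,G(Q)$, and Eq. 4 follows.

If $\beta<se^{s(\alpha-2)}$, then $4se^{s\alpha}+\beta e^{2s}\le5se^{s\alpha}$. Substituting this into Eq. 4 and using $s\le2s-1$ gives both lines of Eq. 5. For a loss with values in $[u,u+B]$, apply the result to $(\ell-u)/B$. ∎

### A.2 Proof of the Remaining Result in Section 2.4

We use the Bernoulli case of the lemma of Hoeffding (1963): for $p\in[0,1]$ and $t\ge0$,

$$
1-p+pe^{-t}\le e^{-tp+t^2/8}. \tag{7}
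$$

This follows from Taylor's theorem. The logarithm of the left-hand side has value $0$ and slope $-p$ at $t=0$, and its second derivative has the form $r(1-r)\le\frac14$.

*Proof of Theorem 2.2.* For $0<\tau\le L$, apply Lemma 2.1 with $t=\tau/s$ and $a=e^{-\epsilon}(1-e^{-t})$. Since $1-a\ge e^{-t}$, the bound in the lemma is at most $1+\delta e^\tau\le2$. With $p=e^{-\epsilon}R(\theta)$, the left-hand side of Eq. 7 equals $1-aR(\theta)$. Thus

$$
\mathbb E\left[\exp\left\{\tau(e^{-\epsilon}R-\hat R)-\frac{\tau^2}{8s}\right\}\right]\le2.
$$

Apply Eq. 3, with $\Delta/s$ in place of $\Delta$, at each of the values $\tau_j:=\min\{4j-2,L\}$ for $j=1,\dots,s$. Write $x:=\mathbb E_Q[e^{-\epsilon}R-\hat R]$. By a union bound, with probability at least $1-\Delta$,

$$
\tau_jx-\frac{\tau_j^2}{8s}\le K-\log2\qquad\text{for all }j\text{ and }Q. \tag{8}
$$

Since $G(Q)\le x+\epsilon$, it suffices to bound $x$, and we may assume $0<x\le1$. Choose $j=\lceil sx\rceil$, so that $|4j-2-4sx|\le2$. There are two cases.

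- If $\tau_j\ge4sx-2$, then $|\tau_j-4sx|\le2$. The left-hand side of Eq. 8 equals $2sx^2-(\tau_j-4sx)^2/(8s)$, which is at least $2sx^2-\frac12$. As $\frac12<\log2$, we obtain $x\le\sqrt{K/(2s)}$.
- If $\tau_j<4sx-2$, then $\tau_j=L<4sx$. The left-hand side of Eq. 8 is at least $Lx/2$, so $x\le2K/L$. ∎

### A.3 Observations

*Proof of Observation 3.1.* From $e^{-s\epsilon^2}\le\beta<se^{s(\alpha-2)}$ we obtain

$$
\alpha>2-\epsilon^2-\frac{\log s}{s}\ge2-\frac14-\frac1e>1.
$$

Without any condition on $\beta$, the expression in braces in Eq. 4 is at least $\log(\beta e^{2s})/(2s)\ge1-\epsilon^2/2\ge7/8$. To see that it can be less than $1$, fix $\epsilon$ with $c_1\epsilon^2<1$ and take $Q=P_S$. Letting $\delta\to0$ and then $s\to\infty$, the expression tends to $1-\epsilon^2/2$. ∎

*Proof of Observation 3.2.* Let $\mathcal D$ be uniform on $[0,1]$ and let $\Theta=\{*\}\cup[0,1]^s$. Set $\ell(*,z)=0$. For $\theta\in[0,1]^s$, let $\ell(\theta,z)$ be $0$ if $z$ is an entry of $\theta$ and $1$ otherwise. Let $P_S$ put mass $1-\delta$ on $*$ and mass $\delta$ on the point $S$. Any two of these distributions are within $\delta$ in total variation, so the prior is $(0,\delta)$-DP.

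At $\theta=*$ both risks vanish. At $\theta=S$ we have $R=1$ and $\hat R=0$. The expectation in Lemma 2.1 is therefore exactly $1-\delta+\delta(1-a)^{-s}$.

Finally, let $Q$ put mass $q\ge\delta$ on $S$ and the rest on $*$. Then $G(Q)=q$ and

$$
D_{KL}(Q\|P_S)=q\log\frac q\delta+(1-q)\log\frac{1-q}{1-\delta}\le q\log\frac1\delta.\qquad∎
$$
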